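\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{problem}[theorem]{Problem}
\newtheorem{algorithm}[theorem]{Algorithm}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\scvx}{\texttt{SCvx}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\zb}{\bar z}
\newcommand{\Jb}{\bar J}
\newcommand{\Sub}{\mathcal{P}}
\newcommand{\Tan}{\mathcal{T}}
\newcommand{\Os}{O^{*}}

\title{Successive Convexification: Superlinear Convergence\\ without the Binding Assumption}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The successive convexification (\scvx) algorithm solves non-convex optimal control problems by minimizing a linearized exact penalty function over a trust region. Its superlinear convergence has been proved at sharp minimizers, where the active constraints determine the trajectory. This paper proves it at minimizers that leave any number of directions free. The convex subproblem is unchanged and no second derivatives are evaluated; only the rules for choosing the radius and accepting a step are new. Every limit point of the resulting algorithm is stationary. If one limit point satisfies quadratic growth, constant rank and strict complementarity, and the data have Lipschitz Hessians near it, then the whole sequence converges to it, and $\|z^{k+1}-\zb\|\le C\|z^k-\zb\|^p$ holds at every late iteration. With $m\ge1$ free directions, any order $p<2^{1/(2m+1)}$ can be prescribed. Strict complementarity can also be dropped if nearly active constraints are penalized on both sides. An example shows that no radius rule achieves a superlinear rate when the usual ratio test is imposed on every step.
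\end{abstract}

\section{Introduction}

The \scvx{} algorithm was proposed in \cite{mao16} for optimal control problems with nonlinear dynamics. Mao, Szmuk, Xu and A\c{c}\i kme\c{s}e \cite{mao18} extended it to non-convex state and control constraints. Each iteration linearizes the problem, penalizes the violation of the linearized constraints, and solves the resulting convex program over a trust region. The main theorem of that work \cite[Theorem~4.7]{mao18} is the Q-superlinear estimate
\begin{equation}\label{eq:goal}
\|z^{k+1}-\zb\|=o(\|z^k-\zb\|).
\end{equation}
It assumes linear independence of the active gradients (LICQ), strict complementarity, and a \emph{binding assumption}: there are at least as many active inequalities at $\zb$ as scalar control variables. The purpose of the present paper is to obtain \eqref{eq:goal} without the binding assumption.

Luo, Elango and A\c{c}\i kme\c{s}e \cite{luo24} found errors in the convergence proofs of \cite{mao18}. Drawing on earlier work on successive linear programming \cite{zhang89,zkl85}, they recovered convergence of the whole sequence and \eqref{eq:goal}. Their argument rests on \emph{sharp growth}, meaning that the penalty function increases at least linearly in every direction from $\zb$. They noted that discretization can destroy the binding assumption even for bang-bang controls, and they raised the question of the rate under weaker assumptions. Sharpness is also the basis of the quadratic convergence theory for Gauss--Newton methods in convex composite optimization \cite{bf95}.

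Without sharpness, the rates established for methods of this kind are linear in general. See \cite{fz96} for successive linear programming, \cite{dl18} for the prox-linear method, and \cite{mbd21} for sequential convex programming. Faster methods compute a different step. They put a Hessian approximation into the subproblem \cite{bt95}, add an equality constrained quadratic program \cite{fs89}, or extrapolate the iterates \cite{frey26}.

For smooth unconstrained problems, much can be gained from the steplength alone. The Barzilai--Borwein method is R-superlinear on strictly convex quadratics in two variables \cite{bb88}. Fletcher \cite{fletcher12} takes as steplengths the reciprocals of eigenvalue estimates computed from past gradients. Gu \cite{gu26a,gu26b} has recently proved superlinear rates for cyclic steplength rules in higher dimensions. We borrow the use of reciprocal eigenvalues from this literature, but it does not by itself give \eqref{eq:goal}. A step that removes one spectral component of the error leaves the others, so a large reduction is guaranteed only over a whole cycle. Nonlinear constraints add a second difficulty, because the required steps can increase the penalty function.

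This paper makes three contributions. First, it gives a radius rule under which the subproblem analyzed in \cite{mao18} produces \eqref{eq:goal}, with an explicit Q-order, however many directions the active constraints leave free (Theorem~\ref{thm:main}). The binding assumption is replaced by quadratic growth, and LICQ is relaxed to constant rank. The new idea is to make each radius slightly too short, by a prescribed amount. This keeps the spectral components of the error on widely separated scales, so that a single component dominates at every iteration. To our knowledge, no earlier result gives \eqref{eq:goal} for a linearized trust-region subproblem under these hypotheses.

Second, it removes strict complementarity as well, at the price of changing the penalty on nearly active constraints (Theorem~\ref{thm:nosc}). The model remains piecewise linear. For both versions, convergence of the whole sequence is a conclusion, and the hypotheses are needed at one limit point only.

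Third, it shows that the acceptance rule has to change. On a regular problem in two variables, every choice of radii converges at best linearly if all steps must pass the ratio test (Proposition~\ref{prop:barrier}). In particular, our conclusion is false for the unmodified algorithm.

Section~\ref{sec:scvx} describes the problem and the algorithm. Section~\ref{sec:global} proves weak and strong global convergence, and Section~\ref{sec:rate} proves the superlinear rate. Section~\ref{sec:example} presents the example, and Section~\ref{sec:conclusion} concludes.

\section{Successive Convexification}\label{sec:scvx}

\subsection{Problem Formulation}

Consider a discrete-time optimal control problem with states $x_1,\dots,x_N\in\R^{n_x}$, controls $u_1,\dots,u_{N-1}\in\R^{n_u}$, a given initial state, dynamics $x_{i+1}=f(x_i,u_i)$, and state and control constraints. Stacking all variables into $z\in\R^{n_z}$ gives the following program.

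\begin{problem}[Non-Convex Problem]\label{prob:nlp}
Minimize $g_0(z)$ subject to $g_i(z)=0$ for $i\in\mathcal I_{eq}$ and $g_i(z)\le0$ for $i\in\mathcal I_{ineq}$.
\end{problem}

The index sets are finite and all the functions are $C^1$. Fix penalty weights $\lambda_i>0$. Let $\Lambda_i=[-\lambda_i,\lambda_i]$ for an equality and $\Lambda_i=[0,\lambda_i]$ for an inequality, and put $\psi_i(v)=\max_{\mu\in\Lambda_i}\mu v$. Thus $\psi_i(v)$ is $\lambda_i|v|$ or $\lambda_i\max(0,v)$. The penalty function, its convex model and the Lagrangian are
\begin{align*}
J(z)&=g_0(z)+\sum_i\psi_i(g_i(z)),\\
L(z;d)&=g_0(z)+\nabla g_0(z)^Td+\sum_i\psi_i\big(g_i(z)+\nabla g_i(z)^Td\big),\\
\ell(z,\mu)&=g_0(z)+\sum_i\mu_ig_i(z),
\end{align*}
where the sums run over the constraints. Derivatives of $\ell$ are taken in $z$, and subgradients of $L$ in $d$.

A point $z$ is \emph{stationary} if $d=0$ minimizes $L(z;\cdot)$. Equivalently, there is a \emph{multiplier} $\mu$ with $\mu_i\in\partial\psi_i(g_i(z))$ and $\nabla\ell(z,\mu)=0$. A feasible stationary point is therefore a KKT point of Problem~\ref{prob:nlp}.

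We use the subproblem of \cite[Sections~3 and~4]{mao18}, with the Euclidean norm.

\begin{problem}[Convex Subproblem $\Sub(z,r)$]\label{prob:sub}
Minimize $L(z;d)$ subject to $\|d\|\le r$.
\end{problem}

For a solution $d$, the actual and predicted reductions are $\Delta J=J(z)-J(z+d)$ and $\Delta L=J(z)-L(z;d)$. The \emph{ratio test} requires $\Delta J/\Delta L\ge\rho_0$.

\subsection{The Algorithm}

We measure stationarity by the prox-linear step, as in \cite{dl18}. For $t>0$ let
\[
d(z,t)=\operatorname*{argmin}_d\Big\{L(z;d)+\frac{\|d\|^2}{2t}\Big\},\qquad \chi(z)=\|d(z,1)\|.
\]
The following properties are standard.

\begin{lemma}\label{lem:prox}
\emph{(a)} The map $d(z,t)$ is continuous, $-d(z,t)/t\in\partial L(z;d(z,t))$, and $d(z,t)=0$ exactly when $z$ is stationary.
\emph{(b)} The vector $d(z,t)$ is the only solution of $\Sub(z,\|d(z,t)\|)$.
\emph{(c)} The quotient $\|d(z,t)\|/t$ is nonincreasing in $t$.
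\end{lemma}

\begin{proof}
Part (a) follows from strong convexity and the optimality condition. A solution of the problem in (b) has no larger model value and no larger norm than $d(z,t)$, so it minimizes the same strongly convex function. For (c), let $t<t'$, $d=d(z,t)$ and $d'=d(z,t')$. Monotonicity of the subdifferential and the Cauchy--Schwarz inequality give $(\|d\|-\|d'\|)(\|d\|/t-\|d'\|/t')\le0$. If the second factor were negative, the first would be negative too, which is impossible.
\end{proof}

Choose an integer $M\ge1$ and real numbers $p,\gamma$ with
\begin{equation}\label{eq:parameters}
p>1,\qquad\gamma>1,\qquad\gamma\,p^{2M+1}<2 .
\end{equation}
The algorithm takes ordinary \scvx{} steps until the iterate is nearly stationary. It then attempts a run of steps with special radii, which we call a \emph{cascade}.

\begin{algorithm}[\scvx{} with Cascades]\label{alg:main}
Choose $z=z^1$, $r=r^1>0$, $r_l>0$, $\alpha,\beta>1$ and $0<\rho_0<\rho_1<\rho_2<1$. Set $b=1/8$. Repeat the following, and stop as soon as any iterate is stationary.
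\begin{itemize}
\item If $\chi(z)\le b^2$, run Algorithm~\ref{alg:cascade} from $y_0=z$. If it exits, let $z$ be its last accepted point and halve $b$.
\item Otherwise take an \emph{ordinary step}. Replace $r$ by $\min\{r,\chi(z)^{1/2}\}$. Solve $\Sub(z,r)$, dividing $r$ by $\alpha$ and solving again until $\rho=\Delta J/\Delta L\ge\rho_0$. Accept $z+d$. Divide $r$ by $\alpha$ if $\rho<\rho_1$, and multiply it by $\beta$ if $\rho\ge\rho_2$. Finally replace $r$ by $\max\{r,r_l\}$.
\end{itemize}
\end{algorithm}

\begin{algorithm}[Cascade]\label{alg:cascade}
For every integer $j$ put
\[
\tau_j=b^{\,p^j},\qquad T_j=\log(1/\tau_j),\qquad\omega_j=\tau_j^\gamma .
\]
For $j=0,1,2,\dots$ do the following.
\begin{description}
\item[step 1] Compute $q_j=-T_j\,d(y_j,1/T_j)$. Exit unless
\begin{equation}\label{eq:monitor}
\max\{\|q_j\|,\chi(y_j)\}^2\le\omega_{j+M+1}.
\end{equation}
\item[step 2] If $j\le M$ or $\|q_j\|\le2\tau_j$, call the step \emph{short} and set $r_j=\|q_j\|/T_j$. Otherwise call it \emph{tuned}, and let $B_j$ be the symmetric matrix $B$ that minimizes
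\begin{equation}\label{eq:fit}
\sum_{i=j-M}^{j-1}\|Bd_i-(q_{i+1}-q_i)\|^2+\omega_j^2\|B\|_F^2 .
\end{equation}
From an orthonormal eigenbasis of $B_j$ choose a vector $w_j$ maximizing $|w_j^Tq_j|$, and let $\theta_j$ be its eigenvalue. Exit unless $1/T_j\le\theta_j\le T_j/2$. Set
\begin{equation}\label{eq:radius}
r_j=\frac{\|q_j\|-\tau_j}{\theta_j}.
\end{equation}
\item[step 3] Let $d_j$ solve $\Sub(y_j,r_j)$. Exit unless $J(y_j+d_j)\le J(y_0)+b$. Accept $y_{j+1}=y_j+d_j$.
\end{description}
\end{algorithm}

We write $z^1,z^2,\dots$ for the initial point followed by all accepted points, \emph{counting each step of a cascade separately}. For $j\ge0$ we have $T_j\ge2$, and both kinds of cascade step satisfy
\begin{equation}\label{eq:range}
\|d(y_j,1/T_j)\|=\|q_j\|/T_j\le r_j\le T_j\|q_j\|.
\end{equation}

Near a solution, $q_j$ approximates the projected gradient, and $\theta_j$ approximates the curvature along a dominant spectral component of the error. The radius $\|q_j\|/\theta_j$ would reduce that component to an uncontrolled remainder. The radius \eqref{eq:radius} reduces it to a size comparable to $\tau_j$. Components treated at different times then have very different sizes, and they become dominant one after another.

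\subsection{Comparison with \scvx{} and SQP Methods}

The ordinary step is that of \cite{mao18}, apart from the cap $\chi(z)^{1/2}$ on the radius. By Lemma~\ref{lem:prox}(c), $\chi(y_j)\le\|q_j\|$, so $\chi(y_j)$ need not be computed in \eqref{eq:monitor}. A cascade step therefore uses one linearization and at most two convex programs, together with the linear algebra of step~2. Suspending the ratio test under a safeguard follows the watchdog technique \cite{watchdog}.

The fit \eqref{eq:fit} is a regularized symmetric multisecant estimate of the kind studied in \cite{scieur21}. An SQP method would put such a matrix into its subproblem. Here it only helps to select the number $r_j$, and every accepted step solves Problem~\ref{prob:sub}.

\section{Global Convergence}\label{sec:global}

As in \cite{mao18}, weak convergence means that all limit points are stationary, and strong convergence means that the whole sequence converges. Throughout Sections~\ref{sec:global} and~\ref{sec:rate} we suppose that the algorithm does not stop, so that no iterate is stationary.

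\subsection{Weak Convergence}

\begin{assumption}\label{as:level}
The set $K=\{z: J(z)\le J(z^1)+1\}$ is bounded.
\end{assumption}

Ordinary steps are handled by the usual trust-region argument \cite{mao18,zkl85}. Cascade steps do not disturb it, because their total length is finite.

\begin{theorem}[Global Weak Convergence]\label{thm:weak}
Under Assumption~\ref{as:level}, Algorithm~\ref{alg:main} generates an infinite sequence in $K$ with $\chi(z^k)\to0$ and $\|z^{k+1}-z^k\|\to0$. Every limit point is stationary. If a limit point is isolated among the stationary points, the whole sequence converges to it.
\end{theorem}

\begin{proof}
We have $J(z)-L(z;d(z,1))\ge\chi(z)^2/2$. By convexity, a solution of $\Sub(z,r)$ therefore satisfies
\begin{equation}\label{eq:cauchy}
\Delta L\ge\tfrac12\chi(z)\min\{r,\chi(z)\}.
\end{equation}
Also $|\Delta J-\Delta L|=o(r)$ as $r\to0$, uniformly for $z$ in a bounded set. So each non-stationary point has a neighborhood on which the ratio test is passed for all $r$ below a fixed positive number. In particular, each ordinary step involves finitely many rejections. Only finitely many cascades can start at a given iterate, since each exit halves $b$. Hence the sequence is infinite.

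Ordinary steps decrease $J$, a cascade raises it by at most $b$, and the values of $b$ sum to at most $1/4$. Thus $z^k\in K$.

By \eqref{eq:monitor} and \eqref{eq:range}, a cascade step has $\chi(y_j)\le\tau_j^{1/2}$ and $\|d_j\|\le T_j\tau_j^{1/2}\le4\tau_j^{1/4}$. Since $\tau_j\le b\,8^{-j(p-1)}$, both bounds are summable over all steps of all cascades. As $J$ is bounded and Lipschitz on $K$, the reductions $\Delta J$ of the ordinary steps are summable too.

Suppose that $\chi(z^k)\not\to0$. Then ordinary steps are taken from a subsequence that converges to a non-stationary point. Their first trial radii are at least $\min\{r^1,r_l,\chi(z^k)^{1/2}\}$. By the first paragraph, their accepted radii are bounded away from zero. By \eqref{eq:cauchy} and the ratio test, so are their reductions $\Delta J$. This contradicts summability.

Hence $\chi(z^k)\to0$, and limit points are stationary by continuity. An ordinary step has length at most $\chi(z^k)^{1/2}$, so all step lengths tend to zero. If the sequence does not converge to a limit point $\zb$, it therefore visits the shell $\delta\le\|z-\zb\|\le2\delta$ infinitely often for every small $\delta>0$. Each such shell then contains a stationary point, so $\zb$ is not isolated.
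\end{proof}

\subsection{Strong Convergence}

Fix a limit point $\zb$ and write $\Jb=J(\zb)$. The letter $C$ denotes a positive constant that may change from line to line.

\begin{assumption}[Quadratic Growth]\label{as:growth}
Near $\zb$, the cost and constraint functions have Lipschitz second derivatives, and $J(z)\ge\Jb+\kappa\|z-\zb\|^2$ for some $\kappa>0$.
\end{assumption}

Error bounds of the next kind are studied in \cite{dl18}. We include a direct proof, which needs no constraint qualification.

\begin{lemma}\label{lem:eb}
Under Assumption~\ref{as:growth}, there is an open ball $U$ centered at $\zb$ on which
\[
C^{-1}\|z-\zb\|\le\chi(z)\le C\|z-\zb\|.
\]
\end{lemma}

\begin{proof}
Let $e=z-\zb$ and $d=d(z,1)$, and let $\bar\mu$ be a multiplier at $\zb$. Then
\begin{gather*}
L(z;d)+\tfrac12\|d\|^2\le L(z;-e)+\tfrac12\|e\|^2\le\Jb+C\|e\|^2,\\
L(z;d)\ge\ell(z,\bar\mu)+\nabla\ell(z,\bar\mu)^Td\ge\Jb-C\|e\|^2-C\|e\|\|d\|.
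\end{gather*}
Together these give the upper bound.

If the lower bound fails, there are $z_k\to\zb$ with $\epsilon_k=\|z_k-\zb\|>0$ and $d_k=d(z_k,1)=o(\epsilon_k)$. Put $v_i^k=g_i(z_k)+\nabla g_i(z_k)^Td_k$. Optimality of $d_k$ gives $\mu_i^k\in\partial\psi_i(v_i^k)$ with $\nabla\ell(z_k,\mu^k)=-d_k$. Pass to a subsequence on which $\mu^k\to\mu$ and the sign of each $v_i^k$ (positive, negative or zero) is constant. Then $\nabla\ell(\zb,\mu)=0$, and $\mu_i\in\partial\psi_i(v_i^k)$ for all $k$.

Let $z_k'=z_k+d_k$. Since $g_i(z_k')=v_i^k+o(\epsilon_k^2)$ and $\psi_i(v_i^k)=\mu_iv_i^k=\mu_i^kv_i^k$, we have
\[
J(z_k')=\ell(z_k',\mu)+o(\epsilon_k^2)=\ell(z_k',\mu^k)+o(\epsilon_k^2).
\]
Put $Q_k=\frac12(z_k'-\zb)^T\nabla^2\ell(\zb,\mu)(z_k'-\zb)$. Expand $\ell(\cdot,\mu)$ about $\zb$. Expand $\ell(\cdot,\mu^k)$ about $z_k'$, where its gradient is $o(\epsilon_k)$. This gives
\[
\ell(z_k',\mu)=\ell(\zb,\mu)+Q_k+o(\epsilon_k^2),\qquad
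\ell(z_k',\mu^k)=\ell(\zb,\mu^k)-Q_k+o(\epsilon_k^2).
\]
Both $\ell(\zb,\mu)$ and $\ell(\zb,\mu^k)$ are at most $\Jb$. Averaging yields $J(z_k')\le\Jb+o(\epsilon_k^2)$. Since $\|z_k'-\zb\|/\epsilon_k\to1$, this contradicts quadratic growth.
\end{proof}

The lemma shows that $\zb$ is the only stationary point in $U$. Theorem~\ref{thm:weak} now gives the following.

\begin{theorem}[Global Strong Convergence]\label{thm:strong}
If Assumption~\ref{as:level} holds and some limit point $\zb$ satisfies Assumption~\ref{as:growth}, then $z^k\to\zb$.
\end{theorem}

\section{Superlinear Convergence Rate}\label{sec:rate}

Let $A$ be the set of constraints with $g_i(\zb)=0$. Put $c(z)=(g_i(z))_{i\in A}$, and let $G(z)$ be the Jacobian of $c$.

\begin{assumption}[Constant Rank]\label{as:rank}
The rank of $G(z)$ is constant near $\zb$.
\end{assumption}

\begin{assumption}[Strict Complementarity]\label{as:sc}
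Some multiplier $\bar\mu$ at $\zb$ has $\bar\mu_i\in\operatorname{int}\Lambda_i$ for all $i\in A$.
\end{assumption}

The last assumption asks for positive multipliers on the active inequalities and for $\lambda_i>|\bar\mu_i|$, as in \cite{mao18}. Define
\[
\Tan=\ker G(\zb),\qquad m=\dim\Tan,\qquad W=\nabla^2\ell(\zb,\bar\mu),\qquad H=PWP,
\]
where $P$ is the orthogonal projector onto $\Tan$. By the constant rank theorem, $\{c=0\}$ is a manifold near $\zb$, with tangent space $\Tan$ at $\zb$. On it $J=\ell(\cdot,\bar\mu)$, so quadratic growth makes $H$ positive definite on $\Tan$. This holds for any multiplier $\bar\mu$, whether or not it satisfies Assumption~\ref{as:sc}. Let $h_1,\dots,h_s$ be the distinct positive eigenvalues of $H$, with spectral projectors $\Pi_1,\dots,\Pi_s$. Then $s\le m$ and $\sum_l\Pi_l=P$.

\begin{remark}\label{rem:compare}
At a feasible point satisfying LICQ, $m$ is at most $n_u(N-1)$ minus the number of active inequalities. The binding assumption of \cite{mao18} thus forces $m=0$. If all but a few scalar controls lie on their bounds, as in a discretized bang-bang solution, then $m$ is small whatever the horizon.

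More generally, sharp growth at $\zb$ means that $0$ is interior to $\partial L(\zb;0)$. That set is a translate of $G(\zb)^T\prod_{i\in A}\Lambda_i$. Hence sharp growth implies $m=0$, Assumptions~\ref{as:rank} and~\ref{as:sc}, and the growth inequality of Assumption~\ref{as:growth}. Below, $m$ is arbitrary.
\end{remark}

Until Theorem~\ref{thm:main} we suppose that Assumptions~\ref{as:growth}, \ref{as:rank} and~\ref{as:sc} hold and that $M\ge s$. The first lemma describes the solutions of the subproblem near $\zb$.

\begin{lemma}\label{lem:expansion}
There are $\epsilon,C>0$ such that the following hold, with $e=z-\zb$.
\begin{enumerate}
\item[\emph{(a)}] If $t>0$ and $(t+1/t)\|e\|\le\epsilon$, then
\[
\|e+d(z,t)-P(I-tW)e\|\le C(1+t)\|e\|^2.
\]
\item[\emph{(b)}] If $\|e\|\le\epsilon$, $T\ge1$ and $r\ge\|d(z,1/T)\|$, then every solution $d$ of $\Sub(z,r)$ satisfies
\[
\|(I-P)(e+d)\|\le C\|e\|\,(T\|e\|+r).
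\]
\end{enumerate}
\end{lemma}

\begin{proof}
Write $\ell(z)=\ell(z,\bar\mu)$ and $V(v)=\sum_{i\in A}(\psi_i(v_i)-\bar\mu_iv_i)$. Assumption~\ref{as:sc} gives $C^{-1}\|v\|\le V(v)\le C\|v\|$. Define
\[
\tilde L(z;d)=\ell(z)+\nabla\ell(z)^Td+V\big(c(z)+G(z)d\big).
\]
Then $L\ge\tilde L$ everywhere. Equality holds when $e$ and $d$ are small, because the linearized constraints outside $A$ keep their signs.

Let $P_z$ be the orthogonal projector onto $\ker G(z)$. By constant rank, rows that form a basis of the row space at $\zb$ also form one nearby. Hence $P_z=P+O(\|e\|)$, and $\|G(z)v\|\ge C^{-1}\|v\|$ for all $v\perp\ker G(z)$.

(a) The minimization of $\tilde L(z;d)+\|d\|^2/(2t)$ separates over $\ker G(z)$ and its orthogonal complement. The first component of the minimizer is $-tP_z\nabla\ell(z)$. The second minimizes
\[
\Phi(v)=\nabla\ell(z)^Tv+\frac{\|v\|^2}{2t}+V\big(c(z)+G(z)v\big),\qquad v\perp\ker G(z).
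\]
Write it as $v_0+\delta$ with $v_0=-(I-P_z)e$. We have $c(z)+G(z)v_0=c(z)-G(z)e=O(\|e\|^2)$ and $\nabla\ell(z)=We+O(\|e\|^2)$. Convexity of the smooth part of $\Phi$ and the bounds on $V$ give
\[
0\ge\Phi(v_0+\delta)-\Phi(v_0)\ge\big(C^{-1}-C(1+1/t)\|e\|\big)\|\delta\|-C\|e\|^2 .
\]
So $\delta=O(\|e\|^2)$ if $\epsilon$ is small, and the minimizer $d$ satisfies
\[
e+d=P_ze-tP_z\nabla\ell(z)+\delta=P(I-tW)e+O\big((1+t)\|e\|^2\big).
\]
In particular $\|d\|\le C\epsilon$, so $L(z;d)=\tilde L(z;d)$. Since $L\ge\tilde L$, it follows that $d=d(z,t)$.

(b) The vector $d(z,1/T)$ is feasible for $\Sub(z,r)$, so
\[
L(z;d)\le L(z;d(z,1/T))\le L(z;-e)+\tfrac T2\|e\|^2\le\Jb+CT\|e\|^2 .
\]
On the other hand,
\[
L(z;d)\ge\tilde L(z;d)\ge\Jb-C\|e\|^2-C\|e\|r+C^{-1}\|c(z)+G(z)d\|.
\]
Finally $c(z)+G(z)d=G(\zb)(e+d)+O(\|e\|^2+\|e\|r)$, and $G(\zb)$ is injective on $\Tan^\perp$.
\end{proof}

We now study a cascade. Put $e_j=y_j-\zb$ and $a_j=\|e_j\|$. We also use the notation $y_{j+1}=y_j+d_j$ for a trial point that has not yet passed step~3.

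At index $j$, the notation $X\lesssim Y$ means $X\le T_j^CY$ with $C$ \emph{independent of $b$ and $j$}, and $\Os(Y)$ denotes a quantity whose norm is $\lesssim Y$. Since $T_j\ge2$ and $T_{j+1}=pT_j$, this notation absorbs constant factors and bounded shifts of the index of $T_j$. For fixed $\delta>0$, a quantity $\Os(\tau_j^\delta)$ tends to zero with $\tau_j$. In particular,
\begin{equation}\label{eq:margin}
\Os(\omega_j)=o(\tau_j)\quad\text{as }\tau_j\to0,\text{ uniformly in $b$ and $j$.}
\end{equation}
The notation $X\asymp Y$ means $C^{-1}Y\le X\le CY$, with no logarithmic factor.

Call an index $j\ge0$ \emph{local} if the cascade reaches $y_j$, the test \eqref{eq:monitor} holds there, $y_j\in U$, and $\tau_j\le\tau_*$. The threshold $\tau_*>0$ is independent of $b$ and is chosen small enough for the estimates up to Lemma~\ref{lem:tuned}. By Lemma~\ref{lem:eb}, a local index satisfies
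\begin{equation}\label{eq:local}
a_j^2\lesssim\omega_{j+M+1}\le\tau_j.
\end{equation}
Whenever $a_j^2\lesssim\tau_j$ and $\tau_j$ is small enough, Lemma~\ref{lem:expansion}(a) applies at $y_j$ for all $t\in[1/T_j,2T_j]$. It gives the first of the following bounds, and \eqref{eq:range} gives the other two if step~2 produces a radius:
\begin{equation}\label{eq:crude}
\|q_j\|\lesssim a_j,\qquad r_j\lesssim a_j,\qquad a_{j+1}\lesssim a_j .
\end{equation}

\begin{lemma}\label{lem:step}
If $i-1$ and $i$ are local, then
\begin{equation}\label{eq:gradient}
(I-P)e_i=\Os(\omega_{i+M}),\qquad q_i=He_i+\Os(\omega_{i+M}).
\end{equation}
If step~2 produces a radius $r_i$, then $d_i=d(y_i,t_i)$ for some $t_i\in[1/T_i,2T_i]$, and
\begin{equation}\label{eq:recursion}
r_i=t_i\|q_i\|+\Os(\omega_{i+M}),\qquad e_{i+1}=(I-t_iH)e_i+\Os(\omega_{i+M}).
\end{equation}
\end{lemma}

\begin{proof}
By \eqref{eq:local}, both $a_{i-1}^2$ and $a_i^2$ are $\lesssim\omega_{i+M}$. Lemma~\ref{lem:expansion}(b) at $y_{i-1}$, with \eqref{eq:range} and \eqref{eq:crude}, gives the first estimate in \eqref{eq:gradient}. Lemma~\ref{lem:expansion}(a) then gives
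\[
d(y_i,t)=-(I-P)e_i-tPWe_i+\Os(a_i^2)=-tHe_i+\Os(\omega_{i+M})
\]
uniformly for $t\in[1/T_i,2T_i]$. The choice $t=1/T_i$ proves the second estimate. It follows that $\|d(y_i,t)\|=t\|q_i\|+\Os(\omega_{i+M})$ on the whole interval.

By Lemma~\ref{lem:prox}(b), it remains to find $t_i$ in this interval with $\|d(y_i,t_i)\|=r_i$. For a short step take $t_i=1/T_i$. For a tuned step $\|q_i\|>2\tau_i$, so \eqref{eq:range} and \eqref{eq:margin} give
\[
\|d(y_i,1/T_i)\|\le r_i\le T_i\|q_i\|\le\|d(y_i,2T_i)\|.
\]
The intermediate value theorem provides $t_i$.
\end{proof}

The next lemma shows that a tuned step brings a dominant component of the error to size $\tau_j$. It does not require the previous steps to be linearly independent, or $B_j$ to be close to $H$.

\begin{lemma}\label{lem:tuned}
Suppose that $j-M-1,\dots,j$ are local and $\|q_j\|>2\tau_j$. Then the cascade does not exit in step~2 at index $j$, and there is a \emph{label} $l=l(j)\in\{1,\dots,s\}$ with
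\begin{equation}\label{eq:label}
\|\Pi_le_j\|\asymp a_j,\qquad 1-t_jh_l\asymp\tau_j/a_j,\qquad\|\Pi_le_{j+1}\|\asymp\tau_j .
\end{equation}
\end{lemma}

\begin{proof}
Lemma~\ref{lem:step} applies for $j-M\le i\le j$, with all its errors $\Os(\omega_j)$. Since $\|q_j\|>2\tau_j$, estimates \eqref{eq:margin} and \eqref{eq:gradient} show that $s\ge1$ and $a_j\asymp\|q_j\|$.

For $j-M\le i<j$ we have $q_{i+1}-q_i=Hd_i+\Os(\omega_j)$. So the value of \eqref{eq:fit} at $B=H$ is $\lesssim\omega_j^2$, and its value at $B_j$ is no larger. Therefore
\begin{equation}\label{eq:secant}
\|B_j\|\lesssim1,\qquad(B_j-H)d_i=\Os(\omega_j)\quad(j-M\le i<j).
\end{equation}

We transfer this estimate to the spectral components of $e_j$. Put $x=e_{j-M}$, and define polynomials by $\pi_0=1$ and $\pi_{k+1}(h)=(1-t_{j-M+k}h)\pi_k(h)$. Iterating \eqref{eq:recursion} gives
\[
e_j=\pi_M(H)x+\Os(\omega_j),\qquad
d_{j-M+k}=-t_{j-M+k}H\pi_k(H)x+\Os(\omega_j)\quad(0\le k<M).
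\]
The numbers $t_i$ and $1/t_i$ are $\lesssim1$. Hence the triangular coefficient matrix of $\pi_0,\dots,\pi_{M-1}$ and its inverse both have norm $\lesssim1$.

For each $l$, interpolation at $h_1,\dots,h_s$ gives a fixed polynomial $\varphi_l$ of degree at most $s-1\le M-1$ with $\Pi_l=H\varphi_l(H)$. Expand $\varphi_l$ in the basis $\pi_0,\dots,\pi_{M-1}$. This expresses $\Pi_lx$, up to an error $\Os(\omega_j)$, as a combination of $d_{j-M},\dots,d_{j-1}$ with coefficients $\Os(1)$. The same is then true of $\Pi_le_j=\pi_M(h_l)\Pi_lx+\Os(\omega_j)$. By \eqref{eq:secant},
\begin{equation}\label{eq:eigen}
(B_j-h_lI)\Pi_le_j=(B_j-H)\Pi_le_j=\Os(\omega_j)\qquad(1\le l\le s).
\end{equation}

Now $|w_j^Tq_j|\ge\|q_j\|/\sqrt{n_z}$ and $q_j=\sum_lh_l\Pi_le_j+o(\tau_j)$. So some $l$ satisfies $|w_j^T\Pi_le_j|\ge C^{-1}\|q_j\|$. Take this $l$ as the label; the first relation in \eqref{eq:label} follows. Multiplying \eqref{eq:eigen} by $w_j^T$ gives
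\[
\theta_j=h_l+\Os(\omega_j/\|q_j\|).
\]
The error tends to zero with $\tau_j$, so $1/T_j\le\theta_j\le T_j/2$ if $\tau_*$ is small. By \eqref{eq:radius} and \eqref{eq:recursion}, $t_j\|q_j\|=(\|q_j\|-\tau_j)/h_l+\Os(\omega_j)$. That is,
\[
1-t_jh_l=\frac{\tau_j+\Os(\omega_j)}{\|q_j\|}.
\]
With \eqref{eq:margin}, this proves the second relation. The third follows from the first two and from $\Pi_le_{j+1}=(1-t_jh_l)\Pi_le_j+\Os(\omega_j)$.
\end{proof}

\begin{lemma}\label{lem:noexit}
There is $b_*>0$ such that a cascade started by Algorithm~\ref{alg:main} with $b\le b_*$ and $y_0\in U$ never exits.
\end{lemma}

\begin{proof}
Put $\eta_j=b^2$ for $0\le j\le2M$ and $\eta_j=\tau_{j-M}$ for $j>2M$. By \eqref{eq:parameters}, $\eta_j\le b^p$ and $\eta_j\le\tau_{j-M}\le\tau_j^{1/2}$ for all $j\ge0$. We prove by induction that every $j$ is local and that
\begin{equation}\label{eq:envelope}
a_j\lesssim\eta_j .
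\end{equation}

First we check that, for small $b$, the bound \eqref{eq:envelope} at $y_0$ or at a trial point $y_j$ makes $j$ local. Since $T_j\le2\log(1/\eta_j)$ and $\eta_j\le b^p$, it gives $a_j=o(b)$ uniformly in $j$. Hence $y_j\in U$ and $J(y_j)\le J(y_0)+b$, so the point is accepted. By \eqref{eq:crude} and Lemma~\ref{lem:eb},
\[
\max\{\|q_j\|,\chi(y_j)\}^2\lesssim\tau_{j-M}^2=\tau_{j+M+1}^{2/p^{2M+1}}.
\]
The last exponent exceeds $\gamma$, so \eqref{eq:monitor} holds for small $b$. Also $\tau_j\le b\le\tau_*$.

For $j=0$, \eqref{eq:envelope} follows from $\chi(y_0)\le b^2$ and Lemma~\ref{lem:eb}. Now suppose that $0,\dots,j-1$ are local. Step $j-1$ is either short or covered by Lemma~\ref{lem:tuned}, so the trial point $y_j$ exists. If $j\le2M$, then at most $2M$ applications of \eqref{eq:crude} give \eqref{eq:envelope}.

Let $j>2M$, and consider the $M$ steps $i=j-M,\dots,j-1$. All of them have $i>M$. If one is short, then $\|q_i\|\le2\tau_i$, so $a_i\lesssim\tau_i$ by \eqref{eq:gradient}. Then \eqref{eq:crude} gives $a_j\lesssim\tau_i\le\tau_{j-M}$.

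Otherwise all $M$ steps are tuned, and \eqref{eq:label} and \eqref{eq:recursion} give
\[
\|\Pi_{l(i)}e_{i'}\|\lesssim\tau_i\le\tau_{j-M}\qquad(j-M\le i<i'\le j).
\]
If $l(i)=l(i')$ for some $j-M\le i<i'<j$, then $a_j\lesssim a_{i'}\asymp\|\Pi_{l(i)}e_{i'}\|\lesssim\tau_{j-M}$. If the $M$ labels are distinct, they exhaust $\{1,\dots,s\}$, so $\|Pe_j\|\lesssim\tau_{j-M}$. Moreover $(I-P)e_j=\Os(\omega_{j-1+M})$ by Lemma~\ref{lem:step} at index $j-1$. This proves \eqref{eq:envelope} in every case.

For $j>2M$ we used only that the earlier indices are local, and not the earlier instances of \eqref{eq:envelope}. Thus the exponent hidden in \eqref{eq:envelope} does not grow with $j$, and one $b_*$ serves for all $j$.
\end{proof}

The upper bound \eqref{eq:envelope} gives only an R-order. To compare consecutive errors, we show that the labels eventually repeat in a fixed cycle. The next lemma does not require $b$ to be small.

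\begin{lemma}\label{lem:cycle}
Suppose that a cascade never exits and that $y_j\to\zb$. Then one of the following holds.
\begin{enumerate}
\item[\emph{(a)}] $a_{j+1}\le Ca_j^2$ for all large $j$.
\item[\emph{(b)}] There is $k_0\in\{1,\dots,M\}$ such that $a_j\asymp\tau_{j-k_0}$ for all large $j$. Hence $a_{j+1}\asymp a_j^p$.
\end{enumerate}
\end{lemma}

\begin{proof}
All large indices are local, and we consider only large indices. Recall that $a_j>0$.

Suppose first that all these steps are short. Then $t_j=1/T_j\to0$, and Lemma~\ref{lem:expansion}(a) gives
\[
e_{j+1}=Pe_j+o(a_j),\qquad\|(I-P)e_{j+1}\|\le Ca_j^2.
\]
If $\|Pe_j\|\ge a_j/2$ for one large $j$, then $a_{j+1}\ge a_j/4$ and $\|Pe_{j+1}\|\ge a_{j+1}/2$. By induction the errors would decay at most geometrically, contrary to \eqref{eq:local}. Hence $\|Pe_j\|<a_j/2$ for all large $j$, and $a_{j+1}\le2\|(I-P)e_{j+1}\|\le Ca_j^2$. This is (a).

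Suppose now that infinitely many steps are tuned. After a tuned step $j$, \eqref{eq:label} and \eqref{eq:gradient} give $\|q_{j+1}\|\ge C^{-1}\tau_j>2\tau_{j+1}$. So all late steps are tuned, and $a_j\ge C^{-1}\tau_{j-1}$. The second relation in \eqref{eq:label} then shows that $t_jh_{l(j)}\to1$. As the $h_l$ are distinct, $|1-t_jh_l|\asymp1$ for $l\ne l(j)$.

Let $\nu(i)$ be the first index after $i$ with label $l(i)$, or $\infty$ if there is none. Start from $\|\Pi_{l(i)}e_{i+1}\|\asymp\tau_i$ and apply \eqref{eq:recursion}, whose errors are $o(\tau_i)$. This gives
\begin{equation}\label{eq:wait}
\|\Pi_{l(i)}e_j\|\asymp\tau_i\qquad\text{for } i<j\le\min\{\nu(i),i+M\}.
\end{equation}
With the first relation in \eqref{eq:label}, we obtain
\begin{equation}\label{eq:return}
a_{\nu(i)}\asymp\tau_i\qquad\text{whenever }\nu(i)\le i+M.
\end{equation}

There is no pair of large indices $i<i'$ with
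\begin{equation}\label{eq:overtake}
\nu(i')<\nu(i)\quad\text{and}\quad\nu(i')\le i+M.
\end{equation}
Indeed, at $j=\nu(i')$, \eqref{eq:wait} and \eqref{eq:return} would give $C^{-1}\tau_i\le a_j\le C\tau_{i'}\le C\tau_i^p$, which is false for large $i$.

If $\nu(i)>i+M$, the $M$ labels $l(i+1),\dots,l(i+M)$ lie in a set of at most $M-1$ elements. This is impossible for $M=1$. For $M>1$ two of them coincide, which produces a pair \eqref{eq:overtake}. So $\nu(i)\le i+M$ for all large $i$, and the absence of pairs \eqref{eq:overtake} says that $\nu$ is nondecreasing. It is injective by its definition, hence strictly increasing. Thus $\nu(i)-i$ is a nondecreasing integer sequence bounded by $M$, and it is eventually a constant $k_0$. Now \eqref{eq:return} gives (b).
\end{proof}

We can now state the main result.

\begin{theorem}[Superlinear Convergence]\label{thm:main}
Let Assumption~\ref{as:level} hold, and let $\{z^k\}$ be an infinite sequence generated by Algorithm~\ref{alg:main} with parameters satisfying \eqref{eq:parameters}. Suppose that one limit point $\zb$ satisfies Assumptions~\ref{as:growth}, \ref{as:rank} and~\ref{as:sc}, and that $M\ge s$, which holds in particular if $M\ge m$. Then $z^k\to\zb$, and there is a constant $C$ such that
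\begin{equation}\label{eq:rate}
\|z^{k+1}-\zb\|\le C\|z^k-\zb\|^p\qquad\text{for all large }k.
\end{equation}
In particular, \eqref{eq:goal} holds.
\end{theorem}

\begin{proof}
Theorem~\ref{thm:strong} gives $z^k\to\zb$. Suppose that every cascade exits. Since $\chi(z^k)\to0$, infinitely many cascades are started. Their parameters $b$ tend to zero and their starting points tend to $\zb$. This contradicts Lemma~\ref{lem:noexit}. So a tail of $\{z^k\}$ is a single cascade. Lemma~\ref{lem:cycle} gives \eqref{eq:rate}, because $p<2$.
\end{proof}

Every $p\in(1,2^{1/(2M+1)})$ is allowed by \eqref{eq:parameters} for a suitable $\gamma$. The choice $M=n_z$ requires no knowledge of the solution.

We turn to strict complementarity. In a \emph{tightened cascade}, step $j$ begins by forming the set
\[
A_j=\{i\in\mathcal I_{eq}\cup\mathcal I_{ineq}:|g_i(y_j)|\le\tau_j^{1/2}\}.
\]
In the model used to compute $q_j$ and $d_j$, the penalty $\psi_i$ is replaced by $2\lambda_i|\cdot|$ for $i\in A_j$. Everything else is unchanged. In particular $J$ and $\chi$ keep their original meaning, and $\chi(y_j)$ must now be computed for \eqref{eq:monitor}. Identifying active constraints by a threshold and treating them as equalities are established techniques \cite{ffk98,wright05}.

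\begin{theorem}[Superlinear Convergence without Strict Complementarity]\label{thm:nosc}
If Algorithm~\ref{alg:main} uses tightened cascades, then Theorems~\ref{thm:weak} and~\ref{thm:strong} remain true, and Theorem~\ref{thm:main} holds without Assumption~\ref{as:sc}.
\end{theorem}

\begin{proof}
Section~\ref{sec:global} uses only three facts about a cascade step: the test \eqref{eq:monitor}, the bound $\|d_j\|\le T_j\|q_j\|$, and the test in step~3. All three still hold.

Fix any multiplier $\bar\mu$ at $\zb$ and use it to define $W$ and $H$. As noted above, $H$ is positive definite on $\Tan$. Let $\hat L$ be the model in which $\Lambda_i$ is replaced by $[-2\lambda_i,2\lambda_i]$ for all $i\in A$. Then $\bar\mu$ is a multiplier at $\zb$ for this model, and it satisfies Assumption~\ref{as:sc} for the enlarged intervals. The value $\Jb$ is unchanged. Hence Lemmas~\ref{lem:prox} and~\ref{lem:expansion} hold for $\hat L$, with the same $P$ and $W$.

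Suppose that $a_j^2\lesssim\omega_{j+M+1}$ and that $\tau_j$ is small. Then $a_j=o(\tau_j^{1/2})$ by \eqref{eq:margin}. So $|g_i(y_j)|\le\tau_j^{1/2}$ for $i\in A$, while the other constraint values stay away from zero. Thus $A_j=A$, and step $j$ uses $\hat L$. This applies at every local index, by \eqref{eq:local}, which depends only on the original $\chi$. It also applies at every point satisfying \eqref{eq:envelope}, since $\tau_{j-M}^2\le\omega_{j+M+1}$.

These are the only points at which Lemmas~\ref{lem:step}--\ref{lem:cycle} use the model. Those lemmas and the proof of Theorem~\ref{thm:main} therefore apply with $d(\cdot,\cdot)$ and $\Sub$ defined by $\hat L$, and with the original $J$ and $\chi$.
\end{proof}

By Remark~\ref{rem:compare}, the only local hypothesis of Theorem~\ref{thm:main} that does not follow from those of \cite{mao18} is the extra smoothness. The next statement shows that it is not needed in the sharp case, so the earlier guarantee is retained. The argument adapts \cite{luo24,mao18,zhang89} to our radii.

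\begin{proposition}\label{prop:sharp}
Let the data be only $C^1$, and let Assumption~\ref{as:level} hold. Suppose that Algorithm~\ref{alg:main}, without tightening, has a limit point $\zb$ near which $J(z)\ge\Jb+\kappa\|z-\zb\|$ for some $\kappa>0$. Then $z^k\to\zb$ and \eqref{eq:goal} holds.
\end{proposition}

\begin{proof}
Directional differentiation and convexity give $L(\zb;d)\ge\Jb+\kappa\|d\|$ for all $d$. As $e=z-\zb\to0$, we have $L(z;d)=L(\zb;e+d)+o(\|e\|)+o(1)\|e+d\|$ uniformly in $d$. Hence
\begin{equation}\label{eq:sharp}
L(z;d)\ge\Jb+\tfrac\kappa2\|e+d\|-o(\|e\|),\qquad L(z;-e)=\Jb+o(\|e\|).
\end{equation}
Suppose that $\partial L(z;d')$ contains a vector of norm at most $\kappa/4$. Then $L(z;d')\le L(z;-e)+\frac\kappa4\|e+d'\|$, and \eqref{eq:sharp} gives
\[
e+d'=o(\|e\|),\qquad L(z;d')=\Jb+o(\|e\|).
\]
Taking $d'=0$ shows that $\zb$ is an isolated stationary point. So $z^k\to\zb$ by Theorem~\ref{thm:weak}.

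For large $k$, the observation applies to $d'=d(y_j,1/T_j)$ in a cascade step, by \eqref{eq:monitor}. It applies to $d'=d(z^k,1)$ in an ordinary step, since $\chi(z^k)\to0$. In both cases the first trial radius is at least $\|d'\|$. The trial step $d$ thus has $L(z^k;d)\le L(z^k;d')$. By \eqref{eq:sharp}, $e+d=o(\|e\|)$ and $L(z^k;d)=\Jb+o(\|e\|)$. Both $\Delta J$ and $\Delta L$ then equal $J(z^k)-\Jb+o(\|e\|)$. Their ratio tends to one, so an ordinary step accepts its first trial.
\end{proof}

\section{An Example}\label{sec:example}

This section shows that the ratio test cannot be imposed on every step. Consider a problem with one control $u$, final state $x=u^2$, and cost $u^2/2$. With $z=(u,x)$, the penalty function is
\begin{equation}\label{eq:example}
J(u,x)=\tfrac12u^2+\lambda|u^2-x|.
\end{equation}
Its sublevel sets are bounded and its only stationary point is $\zb=0$. There LICQ and Assumptions~\ref{as:growth}, \ref{as:rank} and~\ref{as:sc} hold, with $\bar\mu=0$ and $m=1$. Take $M=1$ and any $p\in(1,2^{1/3})$. By Theorem~\ref{thm:main}, from every initial point Algorithm~\ref{alg:main} either reaches $\zb$ or converges to it with Q-order at least $p$.

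The obstruction below is a form of the Maratos effect \cite{maratos78}. It holds for all sequences of radii, including those chosen with knowledge of the solution.

\begin{proposition}\label{prop:barrier}
In \eqref{eq:example}, let $0<\rho_0<1$ and $\lambda\ge8/\rho_0^2$, and let $z^1$ be feasible with $0<u^1\le1/4$. Suppose that each step $z^{k+1}-z^k$ solves $\Sub(z^k,r^k)$ for some $r^k>0$ and passes the ratio test. Then
\[
\|z^k-\zb\|\ge(1-\rho_0/4)^{k-1}u^1\qquad\text{for all }k.
\]
\end{proposition}

\begin{proof}
Put $\delta=\rho_0/4$, and let $v=u^2-x$ be the defect in the dynamics. We show that each step preserves the conditions $u>0$ and $0\le v\le\delta^2u^2$, and that the new control satisfies $u_+\ge(1-\delta)u$. Since $J$ does not increase, $u\le1/4$ throughout.

For a step $(\xi,\zeta)$, let $w=v+2u\xi-\zeta$ be the linearized defect. Then $L=\frac12u^2+u\xi+\lambda|w|$, and the new defect is $v_+=w+\xi^2$. If $w\ne0$, the model is differentiable at the step, with nonzero gradient. The step then equals $-t$ times that gradient for some $t>0$.

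If $w<0$, this gives $(\xi,\zeta)=t((2\lambda-1)u,-\lambda)$. But then $w>0$, a contradiction.

If $w>0$, it gives $(\xi,\zeta)=t(-(2\lambda+1)u,\lambda)$. Put $D=v-w$. Then $t\lambda\le D\le\delta^2/16$ and $|\xi|\le3uD$. Hence $u_+\ge(1-3D)u\ge(1-\delta)u$, and
\[
0\le v_+\le v-D+9u^2D^2\le v-\tfrac12D\le\delta^2u^2(1-6D)\le\delta^2u_+^2 .
\]

If $w=0$, then $\Delta L=-u\xi+\lambda v$ and $\Delta J=\Delta L-(\lambda+\frac12)\xi^2$. The ratio test gives $\lambda\xi^2\le(1-\rho_0)\Delta L$. Put $\sigma=|\xi|/u$. Since $1/\lambda\le\rho_0\delta/2$, we obtain
\[
\sigma^2\le(1-\rho_0)\big(\tfrac12\rho_0\delta\sigma+\delta^2\big).
\]
As $(1-\rho_0)(1+\rho_0/2)\le1-2\delta<1$, this forces $\sigma\le\delta$, and then $\sigma^2\le(1-2\delta)\delta^2\le(1-\delta)^2\delta^2$. Therefore $u_+\ge(1-\delta)u$ and $0\le v_+=\sigma^2u^2\le\delta^2u_+^2$.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

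The linearized subproblem of \scvx{} supports Q-superlinear convergence without the binding assumption. Under quadratic growth, constant rank and strict complementarity, it suffices to change the radius and acceptance rules. A two-sided penalty on nearly active constraints removes strict complementarity. The example shows that a change of radius alone is not enough.

The results are asymptotic and assume exact subproblem solutions. The guaranteed order is close to one when many directions are free, and we claim no advantage over methods that put curvature into the subproblem. The analysis concerns the fully linearized subproblem with a Euclidean trust region. It does not cover polyhedral trust regions, or implementations that keep curved convex terms unlinearized. As in \cite{mao18}, the limit is a KKT point of the original problem provided that it is feasible.

\end{document}
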